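\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\naf}{\ensuremath{\mathtt{not}\,}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\squplus}{\mathbin{\sqcup^{+}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{A Short Proof that Rule Refinement Captures Strong Equivalence in
Abstract Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Strong Equivalence under Rule Refinement}
\institute{}
\maketitle

\begin{abstract}
Two knowledge bases are strongly equivalent if no common update tells them
apart. Buraglio, Dvo\v{r}\'ak and Woltran showed that, for finite atomic logic
programs under stable semantics, strong equivalence under rule refinement
agrees with strong equivalence of the associated argumentation frameworks.
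These frameworks are Dung-style when no two rules share a head, and
well-formed claim-augmented in general. We give a short proof of both results,
and of the accompanying syntactic characterizations, directly from the
definitions. In the Dung-style case, we add a star of attacks and ask whether
its centre alone is stable. This one test reads off every entry of the stable
kernel, so the kernel theorem of Oikarinen and Woltran is obtained along the
way and need not be assumed. Two variants of the test settle the
claim-augmented case.

\keywords{Strong Equivalence \and Abstract Argumentation \and
Logic Programming.}
\end{abstract}

\section{Introduction}

In a non-monotonic formalism, two knowledge bases with the same solutions may
react differently to new information. Strong equivalence excludes this by
requiring the same solutions after every common update. It is well understood
for logic programs (LPs)~\cite{LPV01} and for argumentation frameworks
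(AFs)~\cite{OW11}.

The two formalisms can be translated into each other on suitable
classes~\cite{CSAD15,Dung95}, but their usual updates do not match: an
existing argument can receive a new attacker, whereas an existing rule never
receives a new body literal. Buraglio, Dvo\v{r}\'ak and Woltran~\cite{BDW26}
therefore introduced \emph{rule refinement}, an update that can extend rule
bodies. Their main theorem concerns finite atomic programs (no positive body
atoms) in which no two rules share a head. It states that strong equivalence
under rule refinement, strong equivalence of the associated AFs under stable
semantics, and equality of kernels on either side are all the same condition.
A companion theorem treats all finite atomic programs by means of well-formed
claim-augmented frameworks (CAFs).

The substantial step is to show that programs with different kernels can be
told apart. In~\cite{BDW26} this step is delegated to the kernel theorem of
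Oikarinen and Woltran~\cite{OW11}. The following example shows how to do it
directly.

\begin{example}\label{ex:intro}
The programs
\[
P=\{a\gets\naf c.,\ \ b\gets\naf a.,\ \ c\gets.\},\qquad
Q=\{a\gets\naf c.,\ \ b\gets.,\ \ c\gets.\}
\]
both have $\{b,c\}$ as their only answer set. To find out whether $a$ blocks
the rule for $b$, we let $a$ block everything else. Here this means refining
the fact $c\gets$ to $c\gets\naf a$. Now $\{a\}$ is an answer set of the first
program. It is not an answer set of the second, which still derives $b$.
\end{example}

In this paper, we show that this test is the only construction the main
theorem needs. We first record that the translations turn rule refinement into
union (Section~\ref{sec:transl}). We then apply the test to AFs, and two
variants of it to CAFs (Section~\ref{sec:main}). This proves Theorems~1 and~3
and Corollary~1 of~\cite{BDW26}, together with their Theorem~2, whose wording
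needs a small correction (Remark~\ref{rem:wording}). The results are theirs,
and our contribution is the proof. It is given in full in the appendix and
relies on no earlier theorem.

\section{Preliminaries}

Atoms, claims and the arguments of AFs are drawn from one infinite set $\U$.
Rule identifiers, which also serve as the arguments of CAFs, are natural
numbers. All programs and frameworks are finite.

\paragraph{Logic Programming}
An \emph{atomic rule} $r$ has the form $i: c\gets\naf b_1,\dots,\naf b_m$ with
$m\geq 0$ and atoms $c,b_1,\dots,b_m$. We write $id(r)=i$, $head(r)=c$ and
$neg(r)=\{b_1,\dots,b_m\}$, and we call $r$ a \emph{loop} if
$head(r)\in neg(r)$. A \emph{program} is a set of atomic rules with distinct
identifiers. It is \emph{h-unique} if its rules have distinct heads. When we
consider h-unique programs as such, we ignore identifiers.

A set $S$ of atoms is an \emph{answer set} of $P$, written $S\in AS(P)$, if it
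is the least model of the reduct $P^S$~\cite{GL88}. The reduct drops the rules
$r$ with $neg(r)\cap S\neq\emptyset$ and erases the negative literals from the
others. In our setting it consists of facts, so
\begin{equation}\label{eq:as}
S\in AS(P)\iff S=\{head(r)\mid r\in P,\ neg(r)\cap S=\emptyset\}.
\end{equation}

\paragraph{Abstract Argumentation}
Following~\cite{BDW26}, an \emph{AF} is a pair $F=(A,R)$ with arguments
$A\subseteq\U$ and attacks $R\subseteq\U\times A$. An attack may thus come
from outside $A$. The AF is \emph{strict} if $R\subseteq A\times A$. For
$S\subseteq\U$ let $S^+=\{y\mid (c,y)\in R\text{ for some }c\in S\}$. A set
$E\subseteq A$ is \emph{stable} if it attacks none of its members and all
other arguments~\cite{Dung95}. That is,
\begin{equation}\label{eq:af}
E\in\stb(F)\iff E=A\setminus E^+.
\end{equation}

A \emph{well-formed CAF}~\cite{DW20}, in the formulation of~\cite{BDW26}, is a
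triple $\cF=(A,R,\gamma)$. Here $A$ is a set of arguments, $\gamma:A\to\U$
assigns a claim to each argument, and $R\subseteq\U\times A$ contains attacks
from claims to arguments. We define $S^+$ as above. An argument $x$ attacks
$y$ if $(\gamma(x),y)\in R$, so a set $E\subseteq A$ is stable iff
$E=A\setminus\gamma(E)^+$. We put
$\stb(\cF)=\{\gamma(E)\mid E\text{ is stable}\}$. From now on, CAF means
well-formed CAF.

\paragraph{Strong Equivalence}
The union of two AFs is taken componentwise. For CAFs, $\cF\cup\cH$ unites the
arguments and the attacks, and a shared argument keeps its claim from $\cF$. We
write $F\equiv_s G$ if $\stb(F\cup H)=\stb(G\cup H)$ for every AF $H$, and
likewise for CAFs.

\begin{definition}[\cite{BDW26}]
To update a program $P$ with a program $T$, process the rules $r'\in T$ in
turn. If the current program has a rule $r$ that matches $r'$, add the body of
$r'$ to the body of $r$. Otherwise add $r'$ as a new rule. For h-unique $P$,
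matching by heads gives $P\uplus T$. For arbitrary $P$, matching by
identifiers gives $P\squplus T$.

We write $P\equiv_r Q$ if $AS(P\uplus T)=AS(Q\uplus T)$ for every program $T$,
and $P\equiv_{r^+}Q$ if $AS(P\squplus T)=AS(Q\squplus T)$ for every program
$T$.
\end{definition}

These are the relations $\equiv^\Xi_r$ and $\equiv^\Lambda_{r^+}$
of~\cite{BDW26}. There, $T$ may also have positive body atoms, but such a $T$
imposes no condition because both updated programs are then non-atomic.

\begin{definition}[\cite{OW11,BDW26}]
The \emph{stable kernel} of an AF $F=(A,R)$ is $F^{SK}=(A,R^{SK})$, where
$R^{SK}=R\setminus\{(a,b)\mid a\neq b,\ (a,a)\in R\}$. The \emph{kernel} $P^K$
of an h-unique program $P$ arises by deleting $\naf a$ from each rule $r$
whenever $a$ is the head of a loop of $P$ other than $r$.
\end{definition}

\section{From Rule Refinement to Union of Frameworks}\label{sec:transl}

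In this section we recall the two translations
of~\cite{BDW26,CSAD15,KRU22}. Both are changes of notation.

\begin{definition}
For a program $P$, the AF $F_P$ has the heads of $P$ as arguments, and the
attacks $(a,head(r))$ for $r\in P$ and $a\in neg(r)$. The CAF $\cF_P$ has the
identifiers of $P$ as arguments, the attacks $(a,id(r))$ for $r\in P$ and
$a\in neg(r)$, and the claims $\gamma(id(r))=head(r)$.
\end{definition}

For an h-unique program, \eqref{eq:as} and \eqref{eq:af} are the same
equation, and updates and kernels correspond literal by literal.

\begin{lemma}\label{lem:af}
The map $P\mapsto F_P$ is a bijection from h-unique programs to AFs. If $P$ is
h-unique and $T$ is any program, then $P\uplus T$ is h-unique and
\[
AS(P)=\stb(F_P),\qquad F_{P\uplus T}=F_P\cup F_T,\qquad
F_{P^K}=(F_P)^{SK}.
\]
\end{lemma}

For arbitrary programs, we express stability in terms of claims alone.

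\begin{lemma}\label{lem:caf}
For every CAF $\cF=(A,R,\gamma)$,
\begin{equation}\label{eq:caf}
S\in\stb(\cF)\iff S=\gamma(A\setminus S^+).
\end{equation}
The map $P\mapsto\cF_P$ is a bijection from programs to CAFs, with
$AS(P)=\stb(\cF_P)$ and $\cF_{P\squplus T}=\cF_P\cup\cF_T$.
\end{lemma}

\section{Stars Capture Strong Equivalence}\label{sec:main}

We now show that the information which matters for strong equivalence can be
read off from stable singletons.

\subsection{The Dung-style Case}

Fix a finite set $D\subseteq\U$. For $a,b\in\U$, the \emph{star} with centre
$a$ that spares $b$ is the AF
\[
H_{a,b}=(L\cup\{a\},\ \{a\}\times L),\qquad\text{where }L=D\setminus\{a,b\}.
\]
We allow $a=b$, and $a$ may or may not belong to $D$. The refinement in
Example~\ref{ex:intro} is the effect of $H_{a,b}$ for $D=\{a,b,c\}$.

\begin{lemma}\label{lem:star}
For every AF $F=(A,R)$ with $A\subseteq D$, the set $\{a\}$ is stable in
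$F\cup H_{a,b}$ iff
\begin{equation}\label{eq:star}
(a,a)\notin R\quad\text{and}\quad
\bigl(\,b\notin A\setminus\{a\}\ \text{ or }\ (a,b)\in R\,\bigr).
\tag{$\star$}
\end{equation}
\end{lemma}

Depending on $a$ and $b$, condition~\eqref{eq:star} reveals whether $b$ is an
argument, whether $a$ attacks itself, or whether $(a,b)$ is an attack of the
kernel. This is all the information in $F^{SK}$, and the main theorem follows.

\begin{theorem}[{\cite[Theorem~1]{BDW26}}]\label{thm:af}
For finite h-unique atomic programs $P$ and $Q$, the following are equivalent:
\begin{enumerate}
\item $P^K=Q^K$;
\item $(F_P)^{SK}=(F_Q)^{SK}$;
\item $F_P\equiv_s F_Q$;
\item $P\equiv_r Q$.
\end{enumerate}
\end{theorem}

Stars are strict and non-empty. The theorem therefore remains true if
$\equiv_s$ is defined using only strict, or only non-empty, updates $H$. In
particular, the proof includes the kernel theorem of~\cite{OW11} for stable
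semantics.

\subsection{The Claim-Augmented Case}

In a CAF, attacks come from claims, so we can add the attacks of a star with
or without an argument at its centre. Fix a finite set $D$ of arguments and an
argument $z\notin D$. For a claim $a$ and $y\in D$, put $L=D\setminus\{y\}$
and
\[
\cH^0_{a,y}=(L,\ \{a\}\times L,\ x\mapsto a),\qquad
\cH^1_{a,y}=(L\cup\{z\},\ \{a\}\times L,\ x\mapsto a).
\]

\begin{lemma}\label{lem:cstar}
For every CAF $\cF=(A,R,\gamma)$ with $A\subseteq D$:
\begin{enumerate}
\item[(i)] $\{a\}\in\stb(\cF\cup\cH^0_{a,y})$ iff $y\in A$, $(a,y)\notin R$
and $\gamma(y)=a$;
\item[(ii)] $\{a\}\in\stb(\cF\cup\cH^1_{a,y})\setminus
\stb(\cF\cup\cH^0_{a,y})$ iff $y\notin A$ or $(a,y)\in R$.
\end{enumerate}
\end{lemma}

Part (ii) reveals the arguments and the attacks. Part (i) reveals the claim of
each argument that does not attack itself.

\begin{theorem}[{cf.\ \cite[Theorems~2 and~3, Corollary~1]{BDW26}}]
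\label{thm:caf}
Let $P$ and $Q$ be finite atomic programs, with $\cF_P=(A,R,\gamma)$ and
$\cF_Q=(A',R',\gamma')$. The following are equivalent:
\begin{enumerate}
\item $P$ and $Q$ have the same identifiers, and any $r\in P$ and $r'\in Q$
with $id(r)=id(r')$ have the same body and either have the same head or are
both loops;
\item $A=A'$, $R=R'$, and every $y\in A$ with $\gamma(y)\neq\gamma'(y)$
satisfies both $(\gamma(y),y)\in R$ and $(\gamma'(y),y)\in R$;
\item $\cF_P\equiv_s\cF_Q$;
\item $P\equiv_{r^+}Q$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:wording}
As printed, Theorem~2 of~\cite{BDW26} does not require the same identifiers,
and it compares heads only when neither rule is a loop. Read literally, those
conditions are necessary but not sufficient. They hold for $\{1:a\gets.\}$ and
$\{2:b\gets.\}$, and also for $\{1:a\gets\naf a.\}$ and
$\{1:b\gets\naf a.\}$, although in each pair the answer sets differ.
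Condition~1 above is the reading that agrees with their Corollary~1, which is
the equivalence of our conditions~2 and~3.
\end{remark}

\section{Discussion}

We have reproved the correspondence of~\cite{BDW26} between rule refinement
and strong equivalence in argumentation, for finite atomic programs under
stable semantics. The proof also shows that whenever strong equivalence fails,
it fails on a singleton after an update by a star.

The closest earlier argument is that of Oikarinen and Woltran~\cite{OW11}, of
which Baumann~\cite{Baumann20} gives an exposition. The stable kernel, the
reason why its deleted attacks are irrelevant, and the idea of silencing all
but one or two arguments by a common attacker are due to them. Adding attacks
among existing arguments is likewise familiar from their local equivalence. In
the classical proof the common attacker is a fresh argument, and a difference
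in arguments, a difference in self-attacks and a difference in other attacks
are handled as separate cases, each by examining extensions of the updated
frameworks. Here the argument under test is itself the attacker, and only one
singleton is ever checked. The three cases become three substitutions
into~\eqref{eq:star}. Attacks from outside the framework need no separate
treatment, since the centre of a star may be any element of $\U$.

The statements of Lemmas~\ref{lem:af} and~\ref{lem:caf} are known
from~\cite{BDW26,CSAD15,KRU22}, and the fixed-point form~\eqref{eq:af} goes
back to Dung~\cite{Dung95}. Using that form throughout avoids the reduction to
strict programs and frameworks made in~\cite{BDW26}. Strong equivalence of
CAFs under a different class of updates, which must agree on the claims of
shared arguments and need not be well-formed, is characterized
in~\cite{BRU23}. Our argument does not address programs with positive body
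atoms, for which the right-hand side of~\eqref{eq:as} no longer describes the
answer sets.

\begin{thebibliography}{10}

\bibitem{Baumann20}
Baumann, R.: On the existence of characterization logics and fundamental
properties of argumentation semantics. arXiv:2003.00767 (2020), Section~5.2

\bibitem{BRU23}
Baumann, R., Rapberger, A., Ulbricht, M.: Equivalence in argumentation
frameworks with a claim-centric view: Classical results with novel
ingredients. J. Artif. Intell. Res. \textbf{77}, 891--948 (2023)

\bibitem{BDW26}
Buraglio, G., Dvo\v{r}\'ak, W., Woltran, S.: On strong equivalence notions in
logic programming and abstract argumentation. arXiv:2605.14721 (2026)

\bibitem{CSAD15}
Caminada, M., S\'a, S., Alc\^antara, J., Dvo\v{r}\'ak, W.: On the equivalence
between logic programming semantics and argumentation semantics. Int. J.
Approx. Reason. \textbf{58}, 87--111 (2015)

\bibitem{Dung95}
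Dung, P.M.: On the acceptability of arguments and its fundamental role in
nonmonotonic reasoning, logic programming and $n$-person games. Artif. Intell.
\textbf{77}(2), 321--357 (1995)

\bibitem{DW20}
Dvo\v{r}\'ak, W., Woltran, S.: Complexity of abstract argumentation under a
claim-centric view. Artif. Intell. \textbf{285}, 103290 (2020)

\bibitem{GL88}
Gelfond, M., Lifschitz, V.: The stable model semantics for logic programming.
In: Proc. ICLP/SLP, pp. 1070--1080. MIT Press (1988)

\bibitem{KRU22}
K\"onig, M., Rapberger, A., Ulbricht, M.: Just a matter of perspective. In:
Proc. COMMA 2022. IOS Press (2022)

\bibitem{LPV01}
Lifschitz, V., Pearce, D., Valverde, A.: Strongly equivalent logic programs.
ACM Trans. Comput. Log. \textbf{2}(4), 526--541 (2001)

\bibitem{OW11}
Oikarinen, E., Woltran, S.: Characterizing strong equivalence for
argumentation frameworks. Artif. Intell. \textbf{175}(14--15), 1985--2009
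(2011)

\end{thebibliography}

\appendix
\section{Omitted Proofs}

The first three proofs establish Theorem~\ref{thm:af}. The last three,
independently, establish Theorem~\ref{thm:caf}.

\begin{proof}[of Lemma~\ref{lem:af}]
The inverse map gives each argument $b$ one rule, with head $b$ and a literal
$\naf a$ for each attack $(a,b)$. The right-hand side of the equation
in~\eqref{eq:as} is then $A\setminus S^+$, so $AS(P)=\stb(F_P)$
by~\eqref{eq:af}. Updating with a rule $r'$ keeps heads distinct, adds
$head(r')$ as an argument if it is absent, and adds the attacks $(a,head(r'))$
for $a\in neg(r')$. Hence $F_{P\uplus T}=F_P\cup F_T$. Finally, loops
correspond to self-attacks, so $P^K$ deletes $\naf a$ from the rule for $b$
exactly when $a\neq b$ and $(a,a)\in R$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:star}]
The star has no self-attack, so $a$ attacks itself in the union iff
$(a,a)\in R$. The other arguments of the union are those in $L$, which $a$
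attacks, together with $b$ if $b\in A\setminus\{a\}$. The star does not attack
$b$, so in that case $a$ attacks $b$ iff $(a,b)\in R$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:af}]
Write $F=F_P=(A,R)$ and $G=F_Q=(A',R')$. Lemma~\ref{lem:af} gives
$1\Leftrightarrow2$. It also gives $3\Leftrightarrow4$, because
$AS(P\uplus T)=\stb(F\cup F_T)$, likewise for $Q$, and $F_T$ ranges over all
AFs.

$(2\Rightarrow3)$ For any $H$, the AFs $F\cup H$ and $F^{SK}\cup H$ have the
same arguments and self-attacks, and differ only in attacks that leave
self-attacking arguments. A set containing such an argument is stable in
neither, and any other set attacks the same arguments in both. So they have
the same stable sets. The same holds for $G$, and $F^{SK}=G^{SK}$.

$(3\Rightarrow2)$ Take $D=A\cup A'$. By Lemma~\ref{lem:star}, for all
$a,b\in\U$, condition~\eqref{eq:star} holds for $F$ iff it holds for $G$. Now
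substitute:
\[
\begin{array}{l@{\qquad}l}
\text{choice of $a$ and $b$} & \text{\eqref{eq:star} becomes}\\ \hline
b\in D,\ a\text{ occurs nowhere in $F$ or $G$} & b\notin A\\
b\in A,\ a=b & (a,b)\notin R^{SK}\\
b\in A,\ a\neq b & (a,b)\in R^{SK}
\end{array}
\]
The first row gives $A=A'$. The other two then show that the kernels agree on
all of $\U\times A$, which contains their attacks.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:caf}]
If $S=\gamma(E)$ with $E$ stable, then $E=A\setminus S^+$, so
$S=\gamma(A\setminus S^+)$. Conversely, if this equation holds, then
$E=A\setminus S^+$ satisfies $\gamma(E)=S$ and hence
$E=A\setminus\gamma(E)^+$. This proves~\eqref{eq:caf}.

The inverse of $P\mapsto\cF_P$ gives each argument $y$ the rule with
identifier $y$, head $\gamma(y)$ and a literal $\naf a$ for each attack
$(a,y)$. Under this correspondence, \eqref{eq:as} and \eqref{eq:caf} are the
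same equation. Both $\squplus$ and $\cup$ unite the identifiers, unite the
bodies belonging to a shared identifier, and keep the head from the first
operand.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:cstar}]
Let $Y=\{y\}$ if $y\in A$ and $(a,y)\notin R$, and let $Y=\emptyset$
otherwise. The arguments not attacked by the claim $a$ form the set $Y$ in
$\cF\cup\cH^0_{a,y}$, and the set $Y\cup\{z\}$ in $\cF\cup\cH^1_{a,y}$, where
$z$ has claim $a$. By~\eqref{eq:caf}, $\{a\}$ is stable in the first union iff
$\gamma(Y)=\{a\}$, which is~(i). It is stable in the second iff
$\gamma(Y)\subseteq\{a\}$. So it is stable in the second only iff
$Y=\emptyset$, which is~(ii).
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:caf}]
Condition~2 restates condition~1, and Lemma~\ref{lem:caf} gives
$3\Leftrightarrow4$.

$(2\Rightarrow3)$ A common update preserves condition~2: it adds the same
attacks and the same new arguments, with the same claims, to both CAFs, and it
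changes no old claim. So it suffices to show that condition~2 implies equal
stable claim sets. Let $S=\gamma(E)$ with $E=A\setminus S^+$. No $y\in E$ has
$(\gamma(y),y)\in R$, since $\gamma(y)\in S$. Thus $\gamma'=\gamma$ on $E$,
and $S=\gamma'(A\setminus S^+)$. Equation~\eqref{eq:caf} and symmetry finish
this direction.

$(3\Rightarrow2)$ Take $D=A\cup A'$. Each of the two conditions in
Lemma~\ref{lem:cstar} holds for $\cF_P$ iff it holds for $\cF_Q$. Part~(ii),
with a claim $a$ occurring in neither CAF, gives $A=A'$. Part~(ii), with
$y\in A$ and arbitrary $a$, then gives $R=R'$. If $y\in A$ and
$(\gamma(y),y)\notin R$, then part~(i) with $a=\gamma(y)$ gives
$\gamma'(y)=\gamma(y)$. By symmetry, so does $(\gamma'(y),y)\notin R$.
\qed
\end{proof}

\end{document}
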